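\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{\textbf{A short proof of the FWER correction factor for nearly
independent normal statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Bhandari approximated the family-wise error rate (FWER) of Bonferroni's
procedure for nearly independent normal statistics by its value under
independence plus a term proportional to the mean correlation. We prove their
theorem using linear regression, a union bound and the univariate Mills ratio.
One further differentiation, in a single real variable, shows that their
correction factor is exact to first order in the correlations. The correlations
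need only be $o(1/\log n)$. They may have either sign, and the correlation
matrix may be singular.
\end{abstract}

\section{Introduction}

Bonferroni's procedure is valid under any dependence, but its actual error rate
can be far from the nominal one. \citet{efron} drew attention to the effect of
correlation on large-scale testing. For normal statistics with a common
correlation $\rho>0$, \citet{db21} bounded the limiting FWER by
$\alpha(1-\rho)$, and \citet{dey} showed that the limit is zero.
\citet{db23} then considered correlations that tend to zero and obtained an
approximation to the FWER with an explicit correction factor. Their argument
combines inclusion--exclusion with the multivariate Mills ratio of
\citet{savage}.

The leading term $1-e^{-\alpha}$ of that approximation belongs to classical
extreme value theory. It follows from the normal comparison inequality
(\citealp{berman}; \citealp[Section~4.2]{llr}), or from the Stein--Chen bound of
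\citet{hj}. \citet{dd} apply this theory to the FWER under weak dependence.
The correction term also appears in \citet[equation~(19)]{mkb}, where it comes
from a formal expansion of the characteristic function without a remainder
bound.

This note obtains both terms by adding the hypotheses one at a time. The
closest earlier argument is that of \citet{irzz}. The recursion used below for
the leading term is the case of their Theorem~2.1 with no strongly dependent
pairs, and our Lemma~\ref{lem} is in the spirit of their Lemma~2.3. For normal
vectors they verify their mixing condition by Berman's inequality. We use the
standard regression description of conditional normal laws instead. This makes
the proof self-contained, and the same lemma then yields the correction factor.

Section~2 fixes the notation, Section~3 explains what the approach saves, and
Section~4 contains the theorem and its proof.

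\section{Description of the problem}

Under the global null hypothesis, let $(X_1,\dots,X_n)$ be jointly normal with
$N(0,1)$ marginals and correlation matrix $\Sigma=(\rho_{ij})$, which may
depend on $n$. The $i$th hypothesis is rejected when $X_i>c$, so that
\[
\FWER(\Sigma)=1-P(X_1\le c,\dots,X_n\le c).
\]
Let $\phi$ and $\Phi$ be the standard normal density and distribution function.
Put $\alpha_n=\Phi(-c)$ and $q=1-\alpha_n$. The cutoff $c=c_n$ is such that
$n\alpha_n\to\alpha>0$. Under independence,
$\FWER(I)=1-q^n\to1-e^{-\alpha}$.

Our assumption on the correlations is
\begin{equation}\label{ass}
|\rho_{ij}|\le\delta\quad(i\ne j),\qquad\text{where }
\delta=\delta_n=o(1/\log n).
\end{equation}
This covers the \textbf{nearly independent setup} $\delta=O(n^{-\beta})$,
$\beta>0$, of \citet{db23}, as well as the extension mentioned after their
proof. The mean correlation and the mean absolute correlation are
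\[
\bar\rho=\binom n2^{-1}\sum_{i<j}\rho_{ij},\qquad
\bar r=\binom n2^{-1}\sum_{i<j}|\rho_{ij}|.
\]

For a set $S$ of indices, $X_S=(X_l)_{l\in S}$, and $X_S\le c$ is understood
coordinatewise. We take $n$ large, so that in particular $c\ge1$ and
$\delta\le1/12$. All $o$ and $O$ terms refer to $n\to\infty$. They are uniform
in the indices, in the stated range of $x$, and in all $\Sigma$ satisfying
\eqref{ass}.

\section{Motivation behind the conditioning argument}

Inclusion--exclusion requires joint tail probabilities of every order, and a
bound on the discarded terms. Moreover, the multivariate Mills ratio has a
relative error of order $1/\log n$. This is much larger than a correction of
order $n^{-\beta}\log n$, so it cannot separate the correction from the error.

The normal comparison inequality gives the leading term quickly once it is
available. Its proof, however, interpolates between $I$ and $\Sigma$,
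differentiates the $n$-variate density with respect to the correlations by the
identity of \citet{plackett}, and reduces the resulting integrals to bivariate
densities. Its conclusion here is
$\FWER(\Sigma)-\FWER(I)=O(c^2\bar r)$, which does not identify the correction.

One observation replaces these tools. Fixing one or two statistics at values of
order $c$ moves each of the others by $O(\delta c)$. The expected number of
statistics that close to the cutoff is $O(\delta c^2)=o(1)$, so with high
probability no other decision changes.

\section{FWER under the nearly independent setup}

Part (a) below is Theorem~4.1 of \citet{db23}, with the error of approximation
made explicit. Part (b) sharpens it.

\begin{theorem}\label{main}
Assume \eqref{ass}, and for $K\ge2$ let
\[
A_K=\sum_{i=1}^K\frac{(-1)^{i-1}\alpha^i}{i!}
+\frac{c^2\bar\rho}{2}\sum_{i=2}^K\frac{(-1)^{i-1}\alpha^i}{(i-2)!}.
\]
\begin{enumerate}
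\item[(a)] Uniformly in $K$,
\[
|\FWER(\Sigma)-A_K|\le\frac{\alpha^{K+1}}{(K+1)!}+o(1).
\]
In particular, $\FWER(\Sigma)/A_K\to1$ if $K\to\infty$ with $n$, however slowly.
\item[(b)] The deviation from independence is
\[
\FWER(\Sigma)-\FWER(I)=-\frac{c^2\bar\rho}{2}\,\alpha^2e^{-\alpha}
+o(c^2\bar r).
\]
\end{enumerate}
\end{theorem}

\head{Remarks.}
(i) Das and Bhandari write $\FWER(\Sigma)\sim A_K$ for a sufficiently large
fixed $K$. This has to be read up to the truncation error in (a): even when
$\Sigma=I$, the limit $1-e^{-\alpha}$ equals none of its Taylor polynomials.
For the values $K=15$ and $\alpha\le0.2$ used in their simulations, that error
is below $10^{-24}$.

(ii) By Taylor's theorem, the second sum in $A_K$ is within
$\alpha^{K+1}/(K-1)!$ of $-\alpha^2e^{-\alpha}$. So the main term in (b) is
their correction factor with the series summed. The remainder is of smaller
order whenever $\bar r=O(|\bar\rho|)$, for instance when the correlations are
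nonnegative.

\medskip
The only asymptotic formula we import is the univariate Mills ratio,
$\Phi(-c)\sim\phi(c)/c$ as $c\to\infty$. It gives $c^2\sim2\log n$, and hence
\begin{equation}\label{mills}
n\phi(c)\sim\alpha c,\qquad \delta c^2\to0,\qquad
\Phi(-2c)\le\phi(2c)=O(\phi(c)^4)=o(n^{-2}).
\end{equation}
Since $\phi(c+s)=\phi(c)e^{-cs-s^2/2}$, we also have
\begin{equation}\label{flat}
\phi(c+O(\delta c))\sim\phi(c).
\end{equation}

\head{Proof of Theorem~\ref{main}.}
We first make the observation of Section~3 precise.

\begin{lemma}\label{lem}
Let $T$ consist of one or two indices, and let $S$ be disjoint from $T$. For
$x\in[-2c,2c]^T$,
\[
P(X_S\le c\mid X_T=x)=P(X_S\le c)+o(1).
\]
\end{lemma}

\begin{proof}
For $l\in S$, let $b_l$ be the vector of regression coefficients of $X_l$ on
$X_T$. Its entries have the form $\rho_{li}$ or
$(\rho_{li}-\rho_{ij}\rho_{lj})/(1-\rho_{ij}^2)$, so they are at most $2\delta$
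in absolute value. The vector of residuals is independent of $X_T$. Therefore
the conditional law of $X_S$ given $X_T=x$ is the unconditional law of
\[
X_l'=X_l+b_l^{\top}(x-X_T),\qquad l\in S.
\]
Outside an event of probability at most $4\alpha_n$, we have
$X_T\in[-c,c]^T$, and so $|X_l'-X_l|\le\eta:=12\delta c$ for all $l\in S$. In
that case the events $\{X_S'\le c\}$ and $\{X_S\le c\}$ can disagree only if
some $X_l$ lies in $[c-\eta,c+\eta]$. By the union bound, \eqref{mills} and
\eqref{flat}, their probabilities differ by at most
\[
4\alpha_n+2n\eta\,\phi(c-\eta)=O(1/n+\delta c^2)=o(1).\qedhere
\]
\end{proof}

\head{Approximation of the FWER: part (a).}
Put $Q_0=1$ and, for $1\le m\le n$,
\[
Q_m=P(X_1,\dots,X_m\le c),\qquad
h_m(x)=P(X_1,\dots,X_{m-1}\le c\mid X_m=x).
\]
Conditioning on $X_m$ gives $Q_{m-1}-Q_m=\int_c^\infty h_m(x)\phi(x)\,dx$,
that is,
\begin{equation}\label{step}
D_m:=Q_m-qQ_{m-1}=\int_c^\infty\bigl(Q_{m-1}-h_m(x)\bigr)\phi(x)\,dx.
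\end{equation}
The bracket is $o(1)$ on $[c,2c]$ by Lemma~\ref{lem}, and it always lies in
$[-1,1]$. Thus $|D_m|\le o(\alpha_n)+\Phi(-2c)=o(1/n)$. Telescoping,
\begin{equation}\label{tel}
Q_m-q^m=\sum_{j=1}^m q^{m-j}D_j=o(1).
\end{equation}
Hence $\FWER(\Sigma)=1-Q_n\to1-e^{-\alpha}$. By Taylor's theorem, the first sum
in $A_K$ is within $\alpha^{K+1}/(K+1)!$ of this limit. The rest of $A_K$ is at
most $\delta c^2\alpha^2e^{\alpha}=o(1)$ in absolute value. This proves (a).

\head{Exactness of the correction factor: part (b).}
So far we have approximated $h_m$ by a constant. We now approximate it by a
straight line. We may assume that $\Sigma$ is nonsingular. Otherwise, apply the
uniform estimate to $(1-t)\Sigma+tI$ and let $t\downarrow0$ with $n$ fixed;
the FWER converges because $P(X_i=c)=0$ for every $i$.

The vector of residuals $Y_k=X_k-\rho_{km}X_m$, $k<m$, is independent of $X_m$,
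so
\[
h_m(x)=P(Y_k\le c-\rho_{km}x\text{ for all }k<m).
\]
The $k$th partial derivative of the distribution function of $Y$ is the density
$f_k$ of $Y_k\sim N(0,1-\rho_{km}^2)$ times the conditional distribution
function of the other coordinates. The chain rule therefore gives
\[
h_m'(x)=-\sum_{k<m}\rho_{km}\,f_k(c-\rho_{km}x)\,
P(X_{S_k}\le c\mid X_k=c,\ X_m=x),
\]
where $S_k=\{1,\dots,m-1\}\setminus\{k\}$. For $|x|\le2c$, the density here is
$\phi(c)(1+o(1))$ by \eqref{flat}. The conditional probability is $q^m+o(1)$ by
Lemma~\ref{lem} and \eqref{tel}, since $P(X_{S_k}\le c)$ is within $2\alpha_n$
of $Q_m$. Writing $s_m=\sum_{k<m}\rho_{km}$ and $r_m=\sum_{k<m}|\rho_{km}|$, we
obtain
\[
h_m'(x)=-\phi(c)\bigl(q^ms_m+o(r_m)\bigr)\qquad(|x|\le2c).
\]
Also $|h_m'|\le r_m$ everywhere, because $f_k\le1$. By the mean value theorem,
\begin{equation}\label{line}
h_m(x)=h_m(0)-\phi(c)q^ms_m\,x+e_m(x),\qquad
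|e_m(x)|\le r_m|x|\bigl(o(\phi(c))+2\cdot\mathbf 1_{\{|x|>2c\}}\bigr).
\end{equation}

Since $Q_{m-1}=E\,h_m(X_m)$, equation \eqref{step} can be written as
\[
D_m=E\bigl[(\alpha_n-\mathbf 1_{\{X_m>c\}})\,h_m(X_m)\bigr].
\]
Substitute \eqref{line} and use $\int_a^\infty x\phi(x)\,dx=\phi(a)$. The
constant contributes $0$, and the linear term contributes $\phi(c)^2q^ms_m$.
The contribution of $e_m$ is, in absolute value, at most
\[
r_m\bigl[o(\phi(c))\,(\alpha_n+\phi(c))+4\phi(2c)\bigr]=o(\phi(c)^2r_m),
\]
by \eqref{mills}. So $D_m=\phi(c)^2(q^ms_m+o(r_m))$, and the identity in
\eqref{tel} yields
\[
\FWER(I)-\FWER(\Sigma)=\sum_{m=1}^nq^{n-m}D_m
=\binom n2\phi(c)^2\bigl(q^n\bar\rho+o(\bar r)\bigr).
\]
Finally, $\binom n2\phi(c)^2\sim\alpha^2c^2/2$, $q^n\to e^{-\alpha}$ and
$|\bar\rho|\le\bar r$. This proves (b). \qed

\end{document}
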